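# On the Size of Safe Scenario Trees for Reinforcement Learning Using Robust Linear MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how large a scenario tree must be to certify the safety of a Model Predictive Control (MPC) policy whose model is modified by learning. We consider linear dynamics with $n\ge2$ states, bounded additive disturbances, and a linear feedback that is fixed during each optimization. Size is measured by the width, the largest number of nodes in a stage, and branches may stop early. Holding each vertex of the disturbance set constant, as has been proposed, is not safe. We prove that if the tree may depend on the model, and its disturbances are inflated by any factor $\alpha>1$, then a width independent of the horizon $N$ suffices, even for unstable and time-varying dynamics. If one tree must serve all time-invariant models, the minimal width is $N^{\lceil q/\alpha\rceil}$ up to logarithmic factors, where $q=\lfloor n/2\rfloor$. This holds for symmetric convex disturbance sets when $\alpha>1$ and $q/\alpha$ is not an integer. Without inflation, and for a $p$-dimensional box, the minimal width has order $N^{(p+1)(n-1)+q}$.

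## I. Introduction

Reinforcement Learning (RL) improves a control policy from observed transitions, but it does not by itself keep a system within its constraints. Robust MPC can supply that guarantee when it is used as the policy. RL then tunes the model, the feedback gain and the disturbance set, while the MPC scheme enforces the constraints against the modelled uncertainty [1], [2].

A common way to build such a scheme is to impose the constraints on a tree of disturbance scenarios. The tree of all vertex sequences is safe [3], but it grows exponentially with the horizon. Practical schemes therefore branch for a few steps and then hold the disturbance constant [4]. Gros and Zanon [1] use one constant scenario per vertex, together with a linear feedback. They state that the convex hull of these scenarios contains every state the model can reach. This statement is false. It does, however, combine two desirable properties: a width that does not grow with the horizon, and validity for every model that learning can produce.

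In this paper, we show that each property can be had separately, that they cannot be had together, and what the second one costs. All results concern linear models with additive disturbances and a linear feedback, and the branches of a tree may stop early. Let $\alpha$ be the factor by which the scenarios are inflated, and let $q=\lfloor n/2\rfloor\ge1$.

- For $\alpha>1$, every given model has a safe tree whose width is bounded independently of the horizon and of the model. Neither stability nor time invariance is needed (Theorem 1).
- For $\alpha>1$ and a symmetric disturbance set, the smallest tree that is safe for all time-invariant models has width $N^{\lceil q/\alpha\rceil}$ up to logarithms, provided that $q/\alpha$ is not an integer. The lower bound needs neither the symmetry nor this proviso (Theorem 2).
- For $\alpha=1$ and a $p$-dimensional box, the exponent is $(p+1)(n-1)+q$ (Theorem 3).

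Earlier work treats related questions. Polyhedral constraints can be tightened through support functions, without scenarios [2], [5], and our counterexample does not affect that approach. Random scenarios give probabilistic guarantees [6], and worst-case scenarios can be generated iteratively for a given problem [7]. A single convex body can be approximated to accuracy $\varepsilon$ by $O(\varepsilon^{-(n-1)/2})$ points [8], but doing so stage after stage accumulates errors. Reachability methods avoid this accumulation by using time invariance [9], or limit it by cascades of zonotopes [10]. The closest precursor of Theorem 2 is the inequality of Boyd and Doyle [11]. It shows that, for a stable scalar transfer function of order $n$, some sinusoid comes within a factor $2n+1$ of the worst bounded input.

Section II defines safe trees and gives the counterexample. Section III treats trees adapted to the model. Sections IV and V treat trees fixed before learning, with and without inflation. Section VI discusses the consequences for RL.

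## II. Background on Scenario-Tree MPC

### A. Scenario trees and safety

Consider the model
$$s_{k+1}=A_0s_k+B_0a_k+b_0+Ew_k,\qquad s_k\in\mathbb R^n,\quad w_k\in W .$$

**Assumption 1.** We have $n\ge2$. The set $W\subset\mathbb R^p$ is compact and convex, and has the origin in its interior.

The set $W$ is a fixed template, while $E$ may be learned. A box template gives zonotopes. A simplex template, together with $b_0$, gives all polytopes with a prescribed number of vertices, as in [1]. Rescaling $W$ changes none of the widths below. Except when $W$ is written as a box, we assume that it lies in the unit ball and contains the ball of radius $r>0$ about the origin.

The MPC scheme selects nominal inputs $\bar a_k$, with undisturbed trajectory $\bar s_k$, and plans to apply $a_k=\bar a_k-K(s_k-\bar s_k)$. The deviation $x_k=s_k-\bar s_k$ obeys
$$x_{k+1}=Ax_k+Ew_k,\qquad x_0=0,\qquad A=A_0-B_0K. \tag{1}$$
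In a *time-varying* model, $A$ and $E$ are replaced by $A_k$ and $E_k$. For a word $w=(w_0,\dots,w_{k-1})\in W^k$, let $x(w)$ be the resulting $x_k$. The reachable set is $X_k=x(W^k)$.

A *scenario tree* is a sequence of nonempty finite sets $\mathcal T_k\subset W^k$, $k=1,\dots,N$, closed under taking prefixes. Its *width* is $\max_k|\mathcal T_k|$. A branch may stop before stage $N$. This causes no difficulty, because the feedback determines the input at every node. The tree is *$\alpha$-safe* for a model if
$$X_k\subseteq\alpha\,\operatorname{conv}x(\mathcal T_k),\qquad k=1,\dots,N. \tag{2}$$

The MPC scheme imposes its constraints at the points $(\bar s_k+\alpha x(w),\ \bar a_k-\alpha Kx(w))$, $w\in\mathcal T_k$. If (2) holds, all convex stage and terminal constraints then hold for every disturbance. If (2) fails, a separating half-space gives a constraint that the scheme accepts and that the system can violate. Since $x(\mathcal T_k)\subseteq X_k$, the scheme is never more conservative than the exact tube for $\alpha W$.

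### B. Constant scenarios are not safe

Section III-B of [1] asserts (2), with $\alpha=1$, for the tree of constant vertex words. Consider the system
$$s^+=(s^{(2)}+w,\ s^{(3)}-w,\ 0),\qquad |w|\le1,$$
with $B_0=0$, the constraint $|s^{(1)}|\le2$ and the initial state $(0,0,1)$. The set $\{(w-w',-w,0):|w|,|w'|\le1\}$ is admissible and robustly invariant, and every trajectory enters it at time 3. Take it as the terminal set.

Along the two constant scenarios, $s^{(1)}$ takes the values $\pm1,1,0,0,\dots$ at times $1,2,\dots$, so the scheme is feasible for every $N\ge3$. The true value at time 2 is $1-w_0+w_1$. For independent uniform disturbances, it violates the constraint with probability $1/8$.

## III. Safe Trees Adapted to the Model

We first allow the tree to be rebuilt whenever the model changes.

**Theorem 1.** *Under Assumption 1, let $0<\varepsilon\le1$. For every $N$ and every time-varying model, there is a tree of width at most*
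$$\big(C_0\,n^2\varepsilon^{-1}\log(2n/\varepsilon)\big)^{n+1},$$
*where $C_0$ is an absolute constant, such that*
$$X_k\subseteq\operatorname{conv}x(\mathcal T_k)+\varepsilon(X_k-X_k),\qquad k=1,\dots,N. \tag{3}$$
*For $\alpha>1$ and $\varepsilon=r(1-1/\alpha)/2$, this tree is $\alpha$-safe.*

The proof merges worst-case trajectories backwards in time, and uses a determinant to limit the number of merges along any branch. Grouping by a monotone potential is reminiscent of smooth histograms [12]. The determinant step is the classical maximal-volume argument [13].

*Proof.* Define the seminorm $\|c\|_k=\max\{\langle c,x\rangle:x\in X_k-X_k\}$. A *costate born at $b$* is a sequence $(c_k)_{k\le b}$ with $c_k=A_k^\top c_{k+1}$. For a costate, we write $\|c\|_k$ for $\|c_k\|_k$. Since
$$A_k(X_k-X_k)\subseteq X_{k+1}-X_{k+1}, \tag{4}$$
we have $\|c\|_k\le\|c\|_{k+1}$. Let $\mathcal C_b$ be the set of costates born at $b$ with $\|c\|_b\le1$. By restriction, $\mathcal C_{b'}\subseteq\mathcal C_b$ for $b'\ge b$.

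*Step 1: a potential.* Fix $0<\delta\le1$. For $k\le b$, let
$$\Phi(b,k)=\max\ \delta^{-d}\,\big|\det\big(\langle c^l_k,x^i\rangle\big)_{i,l\le d}\big| ,$$
where the maximum is over $0\le d\le n$, $c^l\in\mathcal C_b$ and $x^i\in X_k-X_k$. The empty determinant is 1. The maximum is attained, because $\mathcal C_b$ is compact modulo the kernel of $\|\cdot\|_b$. Hadamard's inequality gives $1\le\Phi\le(\sqrt n/\delta)^n$, and (4) gives $\Phi(b,k-1)\le\Phi(b,k)$.

We claim that if $b'\ge b\ge k$ and $\Phi(b,k)\le2\Phi(b',k)$, then
$$\text{every }c\in\mathcal C_b\text{ has some }y\in2n\,\mathcal C_{b'}\text{ with }\|c-y\|_k\le2\delta. \tag{5}$$
Take $d,c^l,x^i$ attaining $\Phi(b',k)$. Choose $y=\sum_l\beta_lc^l$ such that $\langle c_k-y_k,x^i\rangle=0$ for all $i$. Cramer's rule gives $|\beta_l|\le2$. Bordering the matrix with $c$ and any $x\in X_k-X_k$ multiplies its determinant by $\langle c_k-y_k,x\rangle$. The bordered determinant has modulus at most $\delta^{d+1}\Phi(b,k)$, and it vanishes if $d=n$. This proves (5).

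*Step 2: the tree.* The *level* at stage $k$ of a costate born at $b$ is $\lfloor\log_2\Phi(b,k)\rfloor$. There are at most $m=1+\lfloor n\log_2(\sqrt n/\delta)\rfloor$ levels. We define *active* costates for $k=N,N-1,\dots,1$.

A costate active at stage $k+1$ stays active if its level is unchanged. If its level has dropped, it becomes a candidate. The members of a finite $\delta$-net of $\mathcal C_k$, born at $k$, are candidates too. We process the candidates one at a time. If an active costate of the same level lies within $5\delta$ in $\|\cdot\|_k$, the candidate is *merged* into it. Otherwise it becomes active.

The active costates are the nodes of stage $k$. The parent of a node $c$ of stage $k+1$ is $c$ itself, or the costate into which it was merged. For stage 1 it is the root. The connecting edge carries a maximizer of $\langle c_{k+1},E_kw\rangle$ over $W$.

*Step 3: the width.* Consider the costates of level $\ell$ that are active at stage $k$, and let $b'$ be their largest birth time. Each of them, born at some $b\le b'$, entered this level at a stage $k'\in[k,b]$ and has stayed there since. We have
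$$\Phi(b,k')<2^{\ell+1}\le2\Phi(b',k)\le2\Phi(b',k').$$
Hence (5) gives it a companion $y\in2n\,\mathcal C_{b'}$ that is within $2\delta$ at all stages up to $k'$.

Any two of these costates were more than $5\delta$ apart when the second one entered. Their companions were then more than $\delta$ apart, and so are more than $\delta$ apart in $\|\cdot\|_{b'}$. A volume comparison allows at most $(1+4n/\delta)^n$ such companions. The width is therefore at most $m(1+4n/\delta)^n$.

*Step 4: the accuracy.* For $x\in X_k$, let $\Delta_k(c,x)=\max_{x'\in X_k}\langle c,x'-x\rangle$. This function is 1-Lipschitz in $c$ for $\|\cdot\|_k$. If a node $c$ of stage $k+1$ has state $x^+$ and its parent has state $x$, the choice of the edge gives $\Delta_{k+1}(c_{k+1},x^+)=\Delta_k(c_k,x)$.

Along a path to the root, an error thus arises only at a merge, and it is at most $5\delta$. The level never increases along the path and drops at each merge, so there are at most $m-1$ merges. Every $c$ with $\|c\|_k\le1$ is within $6\delta$ of a node of stage $k$. The state $x$ of that node satisfies $\Delta_k(c,x)\le6m\delta$.

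Take $\delta=\varepsilon/(Cn\log(2n/\varepsilon))$ with a large absolute constant $C$. Then $6m\delta\le\varepsilon$, which gives (3) and the stated width. Finally, $-W\subseteq W/r$ implies $X_k-X_k\subseteq(2/r)X_k$. Comparing support functions in (3) gives (2). ∎

The exponent of $1/\varepsilon$ must grow linearly with $n$. Indeed, if $X_1$ is a ball, the first stage alone needs of the order of $\varepsilon^{-(n-1)/2}$ nodes.

## IV. Safe Trees Fixed Before Learning

We now ask for one tree that remains safe whatever parameters RL selects. Time invariance is then essential.

**Proposition 1.** *Let $W=[-1,1]$. A tree that is $\alpha$-safe for all scalar models $x_{k+1}=A_kx_k+w_k$ with $A_k\in\{-1,1\}$ has width at least $\exp(N/(2\alpha^2))$.*

*Proof.* For every $\zeta\in\{-1,1\}^N$, one of these models has $x_N=\pm\sum_k\zeta_kw_k$. Hence some $w\in\mathcal T_N$ must satisfy $\sum_k\zeta_kw_k\ge N/\alpha$. By Hoeffding's inequality, one word does so for at most a fraction $\exp(-N/(2\alpha^2))$ of the vectors $\zeta$. ∎

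For time-invariant models the growth is polynomial. We include a bound $T\in[2,\infty]$ on the time constants. Call $(A,E)$ *$T$-admissible* if the spectral radius of $A$ is at most $\mathrm e^{-1/T}$. By convention, $T=\infty$ admits every model, stable or not.

**Theorem 2.** *Under Assumption 1, let $\alpha>1$, $N\ge2$, $q=\lfloor n/2\rfloor$ and $N_*=\min\{N,T\}$. Let $M$ be the smallest width of a tree that is $\alpha$-safe for all $T$-admissible time-invariant models. Then*
$$C^{-1}N_*^{\lceil q/\alpha\rceil}\ \le\ M\ \le\ C\,N_*^{\,j}(\log N_*)^n,$$
*where $j=\lfloor q/\alpha\rfloor+1$ if $W=-W$, and $j=q$ otherwise. The constant $C$ depends only on $n$, $W$ and $\alpha$.*

The mechanism is as follows. A model has up to $q$ oscillation frequencies, and matching one of them costs a factor $N_*$ in width. Matching $j$ of them recovers a fraction $j/q$ of the worst case. The proof occupies the rest of this section.

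Let $\sigma(y)=\max_{w\in W}\langle y,w\rangle$. This function is 1-Lipschitz, and $r|y|\le\sigma(y)\le|y|$. A *response* of the model is a sequence $g_u=E^\top(A^\top)^uc$, $u\ge0$, with $c\in\mathbb R^n$. In terms of support functions, (2) says that every response satisfies
$$\alpha\max_{w\in\mathcal T_k}\sum_{u<k}\langle g_u,w_{k-1-u}\rangle\ \ge\ \sum_{u<k}\sigma(g_u). \tag{6}$$
We write $\|g\|_I=\sum_{u\in I}|g_u|$.

### A. Lower bound

Fix a unit vector $v$ and a large constant $\Lambda$. Put $\tau_l=N_*/\Lambda^l$, and draw $\omega_1,\dots,\omega_q$ independently and uniformly from $[0,\pi]$. The sequence
$$g=\sum_{l=1}^qg^l,\qquad g^l_u=\tau_l^{-1}\mathrm e^{-u/\tau_l}\cos(\omega_lu)\,v,$$
is a response of a $T$-admissible model made of damped rotations. Let $\bar\sigma>0$ be the mean of $\sigma(v\cos\theta)$ over a period.

The intervals $I_l=[\tau_l/\sqrt\Lambda,\tau_l\sqrt\Lambda)$ are disjoint and lie in $[0,N)$. Put $\eta=1-\mathrm e^{-1/\sqrt\Lambda}+\mathrm e^{-\sqrt\Lambda}$. As $N_*\to\infty$, equidistribution gives, almost surely,
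$$\sum_{u\ge0}\sigma(g^l_u)\to\bar\sigma,\qquad\sum_{u\in I_l}\sigma(g_u^l)\to(1-\eta)\bar\sigma,\qquad\sum_{u\notin I_l}|g_u^l|\le\eta+o(1).$$
Given $\varepsilon>0$, we can therefore fix $\Lambda$ such that, for large $N_*$ and with probability at least $1/2$,
$$\sum_{u<N}\sigma(g_u^l)\le\bar\sigma+\varepsilon\ \text{ for all }l,\qquad\sum_{u<N}\sigma(g_u)\ge q\bar\sigma-\varepsilon. \tag{7}$$

Let $h=\lceil q/\alpha\rceil$, and choose $\varepsilon$ with $(h-1)(\bar\sigma+\varepsilon)+q\varepsilon<(q\bar\sigma-\varepsilon)/\alpha$. For a fixed word $w$, the variables $Z_l=\sum_{u<N}\langle g_u^l,w_{N-1-u}\rangle$ are independent. Orthogonality of the cosines gives $\mathbb EZ_l^2\le C/N_*$, and so $\mathbb P[Z_l>\varepsilon]\le C/N_*$.

Under (7), the word $w$ can achieve (6) only if at least $h$ of the $Z_l$ exceed $\varepsilon$. This has probability at most $CN_*^{-h}$. Hence $C|\mathcal T_N|N_*^{-h}\ge1/2$. Bounded values of $N_*$ are absorbed in the constant.

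### B. Time scales

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with time constants $\tau_i=1/\big|\log|\lambda_i|\big|\in[0,\infty]$. The *depth* of an index $u\in[0,k)$ is $\min\{u+1,k-u\}$. Two numbers are *$\Lambda$-close* if their ratio lies in $[1/\Lambda,\Lambda]$. The next proof uses annihilating polynomials, as in Turán's power sum method [14].

**Proposition 2.** *Let $\varepsilon>0$, and let $\Lambda$ be large enough in terms of $n$ and $\varepsilon$. For every response and every $k$, the indices whose depth is not $\Lambda$-close to any of $1,k,\tau_1,\dots,\tau_n$ contribute at most $\varepsilon\|g\|_{[0,k)}$ to $\|g\|_{[0,k)}$.*

*Proof.* These depths form at most $n+1$ integer intervals $[\ell_1,\ell_2]$. For each of them, $\ell_1>\Lambda$, $\Lambda\ell_2<k$, and no $\tau_i$ lies in $[\ell_1/\Lambda,\Lambda\ell_2]$.

Consider the indices with $u+1\in[\ell_1,\ell_2]$. Call $\lambda_i$ *fast* if $|\lambda_i|<1$ and $\tau_i<\ell_1/\Lambda$. Put $d'=\lfloor(\ell_1-1)/n\rfloor$ and $D=\lfloor\Lambda\ell_2/(2n)\rfloor$. For $\Lambda\ge2n$, a fast eigenvalue has $|\lambda_i|^{d'}\le\mathrm e^{-\Lambda/(2n)}$. Every other eigenvalue has $|\lambda_i|^{-d}\le\mathrm e$ for $1\le d\le D$.

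Let $(Sg)_u=g_{u+1}$. By the Cayley–Hamilton theorem, the operator
$$\prod_{\text{fast}}(1-\lambda_i^{d'}S^{-d'})\prod_{\text{other}}(1-\lambda_i^{-d}S^{d})$$
annihilates $g$ at $u$, and it involves only indices in $[0,k)$. Expand the product and solve for $g_u$. Each remaining term either contains a fast factor, or is a multiple of $g_{u+md}$ with $1\le m\le n$. Summing over $u$ and averaging over $d\in[1,D]$ bounds the contribution of these indices by
$$(2\mathrm e)^n\big(\mathrm e^{-\Lambda/(2n)}+\ell_2/D\big)\|g\|_{[0,k)},\qquad\text{where }\ \ell_2/D\le4n/\Lambda .$$

For $k-u\in[\ell_1,\ell_2]$, call $\lambda_i$ fast if $|\lambda_i|>1$ and $\tau_i<\ell_1/\Lambda$. The same bound follows from the factors $1-\lambda_i^{-d'}S^{d'}$ for the fast eigenvalues and $1-\lambda_i^dS^{-d}$ for the others. ∎

### C. Selecting the frequencies

A scenario matched to some frequencies also contains their harmonics. If the frequencies are rationally related, these harmonics can excite other modes with the wrong sign. The next proposition shows that such relations never push the recovered fraction below $j/q$.

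Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\mathbf 1_0,\dots,\mathbf 1_q$ be the unit vectors of $\mathbb Z^{q+1}$. Let $\Gamma\subseteq\mathbb Z^{q+1}$ be a subgroup containing $2\cdot\mathbf 1_0$. Let $\xi$ be uniformly distributed on the group
$$\mathbb G=\{\xi\in\mathbb T^{q+1}:m\cdot\xi=0\text{ for all }m\in\Gamma\}.$$
For $J\subseteq\{1,\dots,q\}$, let $\bar J$ be the set of $l\in\{0,\dots,q\}$ such that some positive multiple of $\mathbf 1_l$ lies in $\Gamma+\mathbb Z^J$.

**Proposition 3.** *Let $1\le j\le q$, and suppose that $j=q$ or $W=-W$. Let $H(\xi)=b+\sum_{l=0}^q\operatorname{Re}(b_l\mathrm e^{\mathrm i\xi_l})$, with $b\in\mathbb R^p$ and $b_l\in\mathbb C^p$. Let $H_J$ be obtained by deleting the terms with $l\notin\bar J$. If $J$ is a uniformly random subset of size $j$, independent of $\xi$, then*
$$\mathbb E\,\sigma(H_J(\xi))\ \ge\ \frac jq\ \mathbb E\,\sigma(H(\xi)).$$

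*Proof.* For $j=q$ we have $H_J=H$, so assume $j<q$. Let $Z$ be the lattice obtained from $\mathbb Z^{q+1}/\Gamma$ by dividing out its torsion, and let $v_l\in Z$ be the image of $\mathbf 1_l$. Then $v_0=0$, and $l\in\bar J$ exactly when $v_l$ lies in the rational span of $\{v_i:i\in J\}$. A homomorphism $\psi$ from $Z$ to the unit circle defines a translation of $\mathbb G$, which multiplies $\mathrm e^{\mathrm i\xi_l}$ by $\psi(v_l)$.

We will construct, jointly with $J$, a random sign $\zeta$ and a random $\psi$ such that
$$\mathbb E\zeta=j/q,\qquad\mathbb E\big[\zeta\,\psi(v_l)\,1_{\{l\in\bar J\}}\big]=j/q\quad\text{for all }l. \tag{8}$$
Then $(j/q)H$ is an average of translates of the functions $\pm H_J$. Since $\sigma$ is a norm and the law of $\xi$ is translation invariant, the proposition follows.

Draw the indices $1,\dots,q$ in uniformly random order, and let $J$ consist of the first $j$. We build rational subspaces $0=G_0\subseteq\dots\subseteq G_j$. After $i$ draws, call $l$ *open* if $v_l\notin G_i$. Two open indices belong to the same *class* if they span the same line modulo $G_i$.

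Mark the member of each singleton class, and two undrawn members of each larger class. If the next drawn index $l$ is marked, set $G_{i+1}=G_i+\mathbb Qv_l$ and say that its class is *absorbed*. Otherwise set $G_{i+1}=G_i$. Enough undrawn indices are always available for marking. Indeed, the marked members of the surviving classes stay undrawn, and each new class is a union of surviving classes.

Put $\rho_i=(j-i)/(q-i)$, which decreases from $j/q$ to $0$. Let $U$ be uniform on $[-1,1]$ and independent of the draws. Set $\zeta=1$ if $U\le\rho_0$, and $\zeta=-1$ otherwise. Then $\mathbb E\zeta=j/q$, which also gives (8) whenever $v_l=0$.

If a class is absorbed at draw $i$, write $Z\cap G_i=(Z\cap G_{i-1})\oplus\mathbb Zy$. Every member of the class has a nonzero coefficient on $y$. Extend $\psi$ to $y$ as follows.

- If $U\le\rho_i$, set $\psi(y)=1$. In this case $\zeta=1$, and $\psi$ is identically 1 so far.
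- If $U>\rho_i$ and the class is a singleton $\{l\}$, choose $\psi(y)$ such that $\psi(v_l)=\zeta$.
- In the remaining case, choose $\psi(y)$ uniformly on the circle.

After draw $j$, extend $\psi$ to $Z$ by independent uniform values on a basis of a complement of $Z\cap G_j$.

Let $Y_l$ be the conditional mean of $\zeta\psi(v_l)1_{\{l\in\bar J\}}$ given the draws. It equals 1 if $l$ is absorbed alone. It equals $(1+\rho_i)/2$ if $l$ is absorbed at draw $i$ in a larger class. It equals 0 if $l$ remains open.

We claim that, if $l$ is open after $i$ draws, the mean of $Y_l$ given those draws is $\rho_i$. This is clear for $i=j$, and we argue backwards. A singleton is absorbed at the next draw with probability $1/(q-i)$, and then gains $1-\rho_{i+1}$ over staying open. A larger class is absorbed with twice that probability, and gains half as much. In both cases the mean is
$$\rho_{i+1}+\frac{1-\rho_{i+1}}{q-i}=\rho_i .$$
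The case $i=0$ completes the proof of (8). ∎

### D. Scenarios on one window

Put $\omega_0=\pi$. For each $A$, fix $\omega_1,\dots,\omega_q\in[0,\pi]$ such that every nonreal eigenvalue has an argument $\pm\omega_l$ with $l\ge1$.

For $\mu\in\mathbb R^j$, let $\mathcal P_R(L,\mu)$ be the set of *patterns*
$$w_u=F(u/L,\ \nu u),\qquad 0\le u<L,$$
of the following kind. The map $F:[0,1]\times\mathbb T^{q+1}\to W$ is $R$-Lipschitz. Each entry of $\nu$ has the form $(m\cdot\mu+2\pi m')/m''$, where $m\in\mathbb Z^j$, $m'\in\mathbb Z$ and the integer $m''\ge1$ all have entries of modulus at most $R$. For $L\le R/2$, linear interpolation shows that every word is a pattern.

**Proposition 4.** *Let $j$ be as in Proposition 3, and let $\varepsilon>0$. There is $R=R(n,W,\varepsilon)\ge2$ with the following property. Let $L\ge1$, let $g_u=E^\top(A^\top)^{u+L}c$ for $u\ge-L$, and let $|\mu_l-\omega_l|\le1/L$ for $1\le l\le q$. Then*
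$$\mathbb E_J\max_{w\in\mathcal P_R(L,\mu_J)}\sum_{u=0}^{L-1}\langle g_u,w_u\rangle\ \ge\ \frac jq\sum_{u=0}^{L-1}\sigma(g_u)-\varepsilon\|g\|_{[-L,2L)} . \tag{9}$$

*Proof.* Otherwise there is a sequence of counterexamples with $R\to\infty$, and hence $L\to\infty$. Normalize them by $\|g\|_{[-L,2L)}=L$. We pass to subsequences without changing notation.

*Step 1: the phases.* Let $[\theta]$ be the representative of $\theta$ modulo $2\pi$ in $(-\pi,\pi]$. We may assume that $L[m\cdot\omega]$ converges in $[-\infty,\infty]$ for every $m\in\mathbb Z^{q+1}$. The vectors with a finite limit form a subgroup $\Gamma$ containing $2\cdot\mathbf 1_0$. The limit is additive on $\Gamma$, so it equals $m\cdot\gamma$ for some $\gamma\in\mathbb R^{q+1}$. For $f\in C^1[0,1]$,
$$\frac1L\sum_{u=0}^{L-1}f(u/L)\,\mathrm e^{\mathrm i\,m\cdot\omega u}\ \to\ 1_{\{m\in\Gamma\}}\int_0^1f(z)\,\mathrm e^{\mathrm i\,m\cdot\gamma z}\,dz . \tag{10}$$
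This is a Riemann sum when $m\in\Gamma$, and follows from summation by parts otherwise. For $u$ uniform on $[0,L)$, the pair $(u/L,\omega u)$ therefore converges in law to $(z,\gamma z+\xi)$. Here $z$ and $\xi$ are independent and uniform on $[0,1]$ and $\mathbb G$.

*Step 2: the amplitudes.* We may assume that each $L\log|\lambda_i|$ converges in $[-\infty,\infty]$. Let $g^-$ and $g^+$ be the spectral components of $g$ belonging to the limits $-\infty$ and $+\infty$. Every other eigenvalue has argument $m\cdot\omega$ for a fixed $m\in\{0,\pm\mathbf 1_0,\dots,\pm\mathbf 1_q\}$. Grouping these eigenvalues by the class of $m$ modulo $\Gamma$, with one representative $m$ per class, gives
$$g_u=g_u^-+g_u^++\sum_mf_m(u/L)\,\mathrm e^{\mathrm i\,m\cdot\omega u}. \tag{11}$$

Each $f_m$ is an exponential polynomial with bounded exponents. It thus solves a monic linear differential equation of order at most $n$ with bounded constant coefficients. The solutions of such equations with $\sup_{[0,1]}|f|\le1$ are precompact in $C^1[-1,2]$. Indeed, their initial data are bounded, since otherwise a normalized limit would be a nonzero solution vanishing on $[0,1]$.

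Take $d=\lfloor L/n\rfloor$. Apply the annihilator $\prod(1-\lambda_i^dS^{-d})$ to $g^-$ and the annihilator $\prod(1-\lambda_i^{-d}S^d)$ to $g^+$, each over its own eigenvalues. This gives
$$\|g^-\|_{[0,2L)}=o\big(\|g^-\|_{[-L,2L)}\big),\qquad\|g^+\|_{[-L,L)}=o\big(\|g^+\|_{[-L,2L)}\big). \tag{12}$$

We claim that
$$B=\sum_m\sup_{[0,1]}|f_m|+\frac{\|g^-\|_{[-L,2L)}+\|g^+\|_{[-L,2L)}}{L}$$
stays bounded. Suppose that $B\to\infty$, divide (11) by $B$, and let the functions $f_m/B$ converge. The last sum in (11) is then uniformly bounded, and by (12) it tends to zero in mean on $[0,L)$. By (10), its mean square tends to $\sum_m\int_0^1|\lim f_m/B|^2$. Hence $f_m/B\to0$ on $[0,1]$, and therefore on $[-1,2]$. Using (11) and (12) on $[-L,0)$ and on $[L,2L)$, we find that $g^\pm/B$ also tend to zero in mean on $[-L,2L)$. This contradicts the definition of $B$.

We may thus assume that the $f_m$ converge in $C^1$. Taking real parts in (11) and using (12), we obtain
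$$\frac1L\sum_{u=0}^{L-1}|g_u-H(u/L,\omega u)|\to0,\qquad H(z,\theta)=b(z)+\sum_{l=0}^q\operatorname{Re}\big(b_l(z)\mathrm e^{\mathrm i\theta_l}\big),$$
with fixed $C^1$ coefficients.

*Step 3: the patterns.* Define $H_J$ as in Proposition 3, and let $F_J$ be the Euclidean projection of $H_J/\varepsilon$ on $W$. The map $F_J$ is Lipschitz. Its value maximizes $\langle H_J,w\rangle-\varepsilon|w|^2/2$, so $\langle H_J,F_J\rangle\ge\sigma(H_J)-\varepsilon/2$.

For $l\notin\bar J$, the character $\mathrm e^{\mathrm i\xi_l}$ of $\mathbb G$ lies outside the group generated by the characters indexed by $\bar J$. It is therefore orthogonal to every continuous function of them. With expectations taken at $(z,\gamma z+\xi)$, it follows that
$$\frac1L\sum_{u=0}^{L-1}\langle g_u,F_J(u/L,\omega u)\rangle\ \to\ \mathbb E\langle H,F_J\rangle=\mathbb E\langle H_J,F_J\rangle\ \ge\ \mathbb E\sigma(H_J)-\frac\varepsilon2 .$$
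Apply Proposition 3 for each $z$. The average over $J$ of the right side is at least $(j/q)\,\mathbb E\sigma(H)-\varepsilon/2$, while $L^{-1}\sum_{u=0}^{L-1}\sigma(g_u)\to\mathbb E\sigma(H)$.

It remains to check that these words are patterns. For $l\in\bar J$ there is a fixed relation $m''\mathbf 1_l-m\in\Gamma$ with $m\in\mathbb Z^J$. Hence
$$\omega_l=\nu_l+\kappa_l/L,\qquad\nu_l=(m\cdot\mu_J+2\pi m')/m'',$$
where the integer $m'$ and the real number $\kappa_l$ stay bounded. Put $\nu_l=\kappa_l=0$ for the other indices, on which $F_J$ does not depend. The maps $(z,\theta)\mapsto F_J(z,\theta+\kappa z)$ have bounded Lipschitz constants. The word $F_J(u/L,\omega u)$ thus belongs to $\mathcal P_R(L,\mu_J)$ once $R$ is large. So (9) eventually holds, which is a contradiction. ∎

### E. Construction of the tree

We can now prove the upper bound of Theorem 2. Since $j/q>1/\alpha$, we may choose $\varepsilon>0$ with $j/q-4\varepsilon/r\ge1/\alpha$. Take $\Lambda$ as in Proposition 2, with also $2^n\mathrm e^{-\Lambda}\le\varepsilon$. Put $\bar L=\min\{N,n\lceil\Lambda T\rceil\}$, so that $\bar L\le CN_*$.

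*Windows.* Fix a stage $k$. Its *windows* are $\{0\}$, $\{k-1\}$, and the maximal dyadic intervals $I=[mL,(m+1)L)$ whose triple $[(m-1)L,(m+2)L)$ lies in $[0,k)$. They partition the times $t\in[0,k)$. By maximality, a window of length $L$ satisfies
$$I\subseteq[0,2L)\qquad\text{or}\qquad\min I>k-4L. \tag{13}$$
The lags $u=k-1-t$ of its times have depth between $L$ and $4L$.

Let $\mathcal L$ be the set of powers of two, at most $\bar L$, that are $4\Lambda$-close to one of $1,\tau_1,\dots,\tau_n$. *Retain* a window if $L\in\mathcal L$ or $k/(4\Lambda)\le L\le\bar L$. By (13), the number of retained windows is at most a constant $n_{\rm w}=n_{\rm w}(n,\Lambda)$.

The discarded windows with $L\le\bar L$ carry at most $\varepsilon\|g\|_{[0,k)}$, by Proposition 2. Windows with $L>\bar L$ occur only for finite $T$, and their lags exceed $nd$, where $d=\lceil\Lambda T\rceil$. The annihilator $\prod_i(1-\lambda_i^dS^{-d})$ shows that they carry at most $2^n\mathrm e^{-\Lambda}\|g\|_{[0,k)}\le\varepsilon\|g\|_{[0,k)}$.

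*Words.* Take $R$ from Proposition 4 with tolerance $\varepsilon/n_{\rm w}$. By the Arzelà–Ascoli theorem, the $R$-Lipschitz maps $F$ have a finite $\varepsilon$-net in the supremum norm. Restricting $F$ to this net leaves a bounded number of patterns for each length and each $\mu\in\mathbb R^j$.

For every $k\le N$, form the words that vanish on the discarded windows and equal such a pattern, read backwards in time, on each retained window. Let $\mathcal T(\mathcal L,\mu)$ consist of these words and their prefixes.

This tree has bounded width. To see this, fix a stage $k'$ and consider the retained windows of all stages $k\ge k'$ that meet $[0,k')$. Their lengths lie in $\mathcal L$ or in $[k'/(4\Lambda),k']$. By (13), each length allows at most six positions. Only boundedly many intervals can therefore occur, and each is either unused or carries one of boundedly many patterns.

There are $O((\log N_*)^n)$ possible sets $\mathcal L$. There are $O(N_*^j)$ tuples $\mu$ with entries in the grid $[0,\pi]\cap\bar L^{-1}\mathbb Z$. The union $\mathcal T$ of the corresponding trees has the width stated in Theorem 2, and it does not depend on the model.

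*Safety.* Given a $T$-admissible model, a response and a stage $k$, round $\omega_1,\dots,\omega_q$ to the grid. Sum (9) over the retained windows. On the two extreme windows every value in $W$ is a pattern, so no error term is needed there. Some single set $J$ does at least as well as the average of this sum.

The discarded windows cost $2\varepsilon\|g\|_{[0,k)}$. Proposition 4 and the net each cost $\varepsilon\|g\|_{[0,k)}$. Hence some $w\in\mathcal T_k$ satisfies
$$\sum_{u<k}\langle g_u,w_{k-1-u}\rangle\ \ge\ \frac jq\sum_{u<k}\sigma(g_u)-4\varepsilon\|g\|_{[0,k)}\ \ge\ \frac1\alpha\sum_{u<k}\sigma(g_u).$$
This is (6), and Theorem 2 is proved. ∎

## V. Safe Fixed Trees Without Inflation

We turn to the exact inclusion asserted in [1], for a box template.

**Theorem 3.** *Let $n\ge2$, $q=\lfloor n/2\rfloor$, $W=[-1,1]^p$ and $d=(p+1)(n-1)$. The smallest width of a tree that is 1-safe for all time-invariant models lies between $C^{-1}N^{d+q}$ and $CN^{d+q}$, where $C$ depends only on $n$ and $p$.*

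The proof counts the sign patterns of linear recurrences. Warren's theorem [15] gives a polynomial bound, but in general not this exponent. For $n=2$ and $p=1$ the count is cubic, as for codings of circle rotations [16].

We use the following known fact. The real field with the exponential and the restricted analytic functions is o-minimal [17]. For a fixed formula $\varphi(\vartheta;y)$ of an o-minimal structure, with $\vartheta\in\mathbb R^d$, and for any $y_1,\dots,y_N$, the vector of truth values $(\varphi(\vartheta;y_i))_{i\le N}$ takes at most $C_\varphi N^d$ values as $\vartheta$ varies [18].

*Proof.* Call a response *regular* at stage $k$ if no entry of $g_0,\dots,g_{k-1}$ vanishes. Its sign word $w_t=\operatorname{sign}g_{k-1-t}$ is then the only word achieving (6) with $\alpha=1$. Every 1-safe tree thus contains all these words.

Conversely, these words form a tree, since deleting the last letter corresponds to replacing $c$ by $A^\top c$. Regular responses are dense, so this tree is 1-safe by continuity. It remains to count the sign patterns of regular responses of length $N$.

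*Upper bound.* After a perturbation, the eigenvalues are distinct and nonzero. Each of the $p$ channels of $g$ is then a real combination of the same $n$ sequences, of the forms
$$(\pm1)^u\mathrm e^{\beta u},\qquad\mathrm e^{\beta u}\cos\omega u,\qquad\mathrm e^{\beta u}\sin\omega u .$$
There are $n+np$ real parameters. The signs do not change if a common constant is added to the exponents $\beta$, or if a channel is multiplied by a positive number. We may therefore set one exponent to 0, and one coefficient per channel to $\pm1$. This leaves $d$ real parameters and finitely many discrete choices.

Write each frequency as $\omega=(m+\eta)/N$, with $m$ an integer and $\eta\in[0,1]$. There are $O(N^q)$ choices of the integers. Once they are fixed, $\omega u=\phi_u+\eta u/N$ modulo $2\pi$, with a known $\phi_u\in[0,2\pi)$. Sine and cosine are then needed only on a bounded interval.

Each sign condition is now an instance of a fixed formula in the $d$ parameters, with $u$, $u/N$, $(-1)^u$, the channel and the phases $\phi_u$ as data. The quoted fact gives $O(N^d)$ patterns for each choice of the integers, and $O(N^{d+q})$ in total.

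*Lower bound, Step 1: a family of responses.* Let $l$ range over $1,\dots,q$, and also over $l=0$ if $n$ is odd, with $\theta_0=0$. For each channel $v$, and for $(z,\theta)\in[0,1]\times\mathbb T^q$, put
$$Y_v(z,\theta;\vartheta)=\sum_l\operatorname{Re}\big(b_{vl}\,\mathrm e^{\beta_lz+\mathrm i\theta_l}\big).$$
The parameters $\vartheta=(b,\beta)$ are complex for $l\ge1$ and real for $l=0$. We impose $\operatorname{Re}\beta_1=0$ and $\operatorname{Re}b_{v1}=2$, which leaves an affine space of dimension $d$. For any $\omega,\phi\in\mathbb T^q$, the sequence
$$g_u=Y(u/N,\ \phi+\omega u;\ \vartheta)$$
is a response of a model with $n$ states.

Let $\vartheta^\circ$ be the point with $\beta=0$ and $b_{vl}=b_l^\circ$, where $b_0^\circ=1$ and $b^\circ_l=2$ for $l\ge1$. At this point every channel equals $Y^\circ=\sum_lb_l^\circ\cos\theta_l$. Let $\mathcal Z$ be the set of $(z,\theta)$ with $0<z<1$, $Y^\circ=0$, and $\sin\theta_l\ne0$ for all $l\ge1$. It is nonempty.

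We claim that the gradients $\nabla_\vartheta Y_v(P;\vartheta^\circ)$, over all $v$ and all $P\in\mathcal Z$, span $\mathbb R^d$. A direction $(\dot b,\dot\beta)$ orthogonal to all of them satisfies
$$\sum_l\operatorname{Re}\big((\dot b_{vl}+zb_l^\circ\dot\beta_l)\,\mathrm e^{\mathrm i\theta_l}\big)=0\qquad\text{on }\mathcal Z .$$
The set $\mathcal Z$ is invariant under each reflection $\theta_l\mapsto-\theta_l$, so the coefficients are real. The sum is then an affine function of $(\cos\theta_1,\dots,\cos\theta_q)$ that vanishes where the hyperplane $Y^\circ=0$ meets the open cube. For each $z$ it is therefore a multiple of $Y^\circ$. Its coefficient for $l=1$ is zero by the normalization, so all the coefficients vanish for all $z$. Thus $\dot b=0$ and $\dot\beta=0$, which proves the claim.

Choose $d$ pairs $(v_i,P_i)$ whose gradients $\gamma_i$ form a basis. Choose $\kappa>0$ with $\max_i|\gamma_i\cdot y|\ge2\kappa|y|$ for all $y$. Take neighbourhoods $O_i$ of $P_i$ and a ball $\mathcal B$ about $\vartheta^\circ$ such that $|\nabla_\vartheta Y_{v_i}-\gamma_i|\le\kappa$ on $O_i\times\mathcal B$. We shrink $\mathcal B$, independently of $N$, to obtain two more properties.

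- For $z$ in a fixed interval depending on $i$, for $\vartheta\in\mathcal B$ and for small $\delta$, each of the two slabs $\{\theta:(z,\theta)\in O_i,\ 0<\pm Y_{v_i}<\delta\}$ has measure at least $\delta/C$. This follows from the implicit function theorem, since $\partial Y^\circ/\partial\theta_1\ne0$ at $P_i$.
- For some $\kappa'>0$, we have $\mathbb E_\theta[\operatorname{sign}(Y_1)\cos\theta_l]\ge2\kappa'$ for all $l\ge1$, $z\in[0,1]$ and $\vartheta\in\mathcal B$. At $\vartheta^\circ$ this mean is positive, because $\operatorname{sign}Y^\circ$ is nondecreasing in $\cos\theta_l$, and is nonconstant in it with positive probability. Continuity applies because $Y^\circ\neq0$ almost everywhere.

*Step 2: the signs locate the parameters.* Draw $(\vartheta,\omega,\phi)$ uniformly from $\mathcal B\times\mathbb T^q\times\mathbb T^q$. The response is almost surely regular. The points $\phi+\omega u$ are uniform and pairwise independent.

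Take $\delta=\Lambda/N$ with a large constant $\Lambda$. Given $\vartheta$, the number of visits of $(u/N,\phi+\omega u)$, $0\le u<N$, to each of the $2d$ slabs has mean at least $\Lambda/C$ and variance at most its mean. By Chebyshev's inequality, all the slabs are visited with probability at least $3/4$.

Suppose that they are, and that $\vartheta'\in\mathcal B$ gives the same signs for the same $(\omega,\phi)$. The mean value theorem, applied at visits to the two slabs of $O_i$, gives
$$|\gamma_i\cdot(\vartheta'-\vartheta)|\le\delta+\kappa|\vartheta'-\vartheta|\qquad\text{for all }i .$$
It follows that
$$|\vartheta'-\vartheta|\le\Lambda/(\kappa N). \tag{14}$$

Pairwise independence and the second property also show that, with probability $1-O(1/N)$,
$$\Big|\sum_{u<N}\operatorname{sign}(g_{u,1})\,\mathrm e^{\mathrm i\omega_lu}\Big|\ge\kappa'N,\qquad l=1,\dots,q. \tag{15}$$

*Step 3: counting.* Call a draw *good* if all the slabs are visited and (15) holds. For large $N$, a draw is good with probability at least $1/2$.

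Fix a sign pattern. By Parseval's identity, (15) confines each $\omega_l$ to a set of measure $O(1/N)$. Given $(\omega,\phi)$, inequality (14) confines the good values of $\vartheta$ with this pattern to a set of volume $O(N^{-d})$. Each pattern thus accounts for good draws of total probability $O(N^{-d-q})$. There must be at least $N^{d+q}/C$ patterns. ∎

## VI. Safe RL Steps and Illustrative Example

The safe RL step of [1] constrains the parameters so that the modelled disturbance set contains the observed residuals. Suppose that this set also contains the true ones. Our results then give two ways to make the scenario constraints valid. The tree can be rebuilt after each step, with an inflation $\alpha>1$ and a width that does not depend on $N$. Alternatively, it can be fixed once, at the polynomial cost of Theorem 2 or 3. By the lower bound of Theorem 2, no constant inflation makes a fixed tree of bounded width safe for all models and horizons.

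The example in [1] has two states and starts from a square disturbance set. For this template, an exactly safe fixed tree has width of order $N^4$. Any inflation $\alpha>1$ reduces the width to $N$, up to logarithms. The latter statement remains true when the four vertices are learned independently, because $q=1$.

Table I shows the full trade-off in a larger case. An arbitrarily small inflation lowers the exponent from 50 to 6.

**Table I.** Exponent of $N$ in the minimal width of a fixed tree, for $n=12$ and $W=[-1,1]^3$.

| $\alpha$ | $1$ | $(1,\frac65)$ | $(\frac65,\frac32)$ | $(\frac32,2)$ | $(2,3)$ | $(3,6)$ | $(6,\infty)$ |
|---|---|---|---|---|---|---|---|
| Exponent | 50 | 6 | 5 | 4 | 3 | 2 | 1 |

Proposition 1 also limits the extension to nonlinear MPC. Reading $A_k$ as an input, it applies to the single known bilinear model $s^+=as+w$. A tree that is valid for all its nominal input sequences, with $K=0$, has exponential width.

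Some questions remain open. For symmetric $W$, the two exponents in Theorem 2 differ by one when $q/\alpha$ is an integer. For asymmetric $W$, they agree only when $\lceil q/\alpha\rceil=q$. The constants of Theorems 2 and 3 are not explicit, and we have not bounded the time needed to build the trees. Finally, (2) certifies each planned policy, but we have not addressed the recursive feasibility of the inflated scheme.

## VII. Conclusion

This paper studied the width of the scenario trees needed to certify safety when RL tunes a linear MPC scheme with additive disturbances and linear feedback. Constant vertex scenarios do not provide such a certificate. With any inflation $\alpha>1$, a tree adapted to the model does, and its width is independent of the horizon. A tree that survives every update of a time-invariant model needs polynomial width. We found the exponent for boxes without inflation, and for symmetric sets at all but finitely many inflation factors. In the latter case, it is the number of oscillation frequencies that a scenario has to match at once.
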